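\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\inte}{int}

\title{\Large\bf Adaptive Sampling for Convex Regression in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately each individual convex function of $d$ variables can be learned in $L_\infty$ from adaptively chosen noisy evaluations, up to factors polynomial in $d$ and in logarithms. The answer is governed by the number $\Lambda$ of affine pieces needed to approximate the function and its Legendre transform. One algorithm has sample size linear in $\Lambda$. A second has sample size quadratic in $\Lambda$, and its loss in accuracy grows only logarithmically with $d$. When error is measured under an arbitrary covariate distribution, both methods run in time polynomial in the dimension and in the number of pieces, and the second tolerates functions that are only close to convex. A passive method with these guarantees would learn DNF formulas in polynomial time.
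\end{abstract}

\section{Introduction}
Preferences, production costs and value functions are often known to be convex or concave, and they usually depend on many variables. An experimenter who chooses where to measure such a function would like to pay only for the structure it actually has. \citet{sjsg} showed that this is possible in one variable. On every convex function, their adaptive design does nearly as well as an ``oracle allocation'' chosen with knowledge of that function. Their method bisects intervals and interpolates between endpoints. A box in $\R^d$ has $2^d$ corners, so the direct extension pays an exponential price even for very simple functions.

This paper shows that the exponential price is unnecessary. Let $B$ be the Euclidean unit ball of $\R^d$, and let $\Omega\subset B$ be a convex body containing a known ball of radius $r$. Write $\F$ for the class of convex $1$-Lipschitz functions on $\Omega$. A learner chooses points $x_t\in\Omega$ and observes
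\[
y_t=f(x_t)+w_t,
\]
where, given $x_t$ and the past, $w_t$ has mean zero and is $\sigma^2$-subgaussian, with $\sigma$ known. At a stopping time $T$ it returns an estimate $\widehat f$. The design is \emph{active} if $x_t$ may depend on earlier observations, and \emph{passive} otherwise.

We prove the following.
\begin{itemize}
\item The complexity of $f$ is the number $\Lambda(f,\epsilon)$ of affine pieces needed to approximate $f$ within $\epsilon$, plus the number needed for its Legendre transform. Every $\epsilon$-correct algorithm, even one tailored to $f$, takes at least $(1+\sigma^2/\epsilon^2)\Lambda(f,2\epsilon)$ samples on $f$, up to a factor $d\log\Lambda$.
\item An algorithm that knows nothing about $f$ matches this bound, in both sample size and accuracy, up to factors polynomial in $d$ and in logarithms. If the sample size may be quadratic in $\Lambda$, the loss in accuracy drops to $O(\log d+\log\log(1/\epsilon))$.
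\item Under any covariate distribution, active regression with $k$ affine pieces takes time polynomial in $d$ and $k$. The true function need only be close to such a model, and need not be convex. Its distance to the model is inflated by a factor $O(\log d+\log\log k)$. For convex $f$ we also obtain an $L_2$ oracle inequality with the parametric rate $k/n$.
\item Under a standard hardness assumption, no learner restricted to random design points has these polynomial-time guarantees.
\end{itemize}

\subsection{Related Work}
The closest work is that of \citet{sjsg}, who build on the local analysis of \citet{clx} and treat $d=1$. We use their notion of correctness and their midpoint test. \citet{cwn} give minimax rates for active regression over smooth and piecewise constant classes. General bounds for interactive estimation \citep{chen} are minimax bounds, and leave a gap given by a metric entropy.

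For passive multivariate convex regression, \citet{hw} prove oracle inequalities and \citet{dms} construct confidence bands. The estimator of \citet{kp} runs in polynomial time for fixed $d$. The guarantees of \citet{ghosh} for max-affine regression require conditions on the design and on the pieces. \citet{bonito} study worst-case recovery of convex functions from exact values.

Vertices and facets both enter the cost of probing an exact polytope without noise \citep{dey}. Maintaining inner and outer approximations is the idea of sandwich algorithms \citep{rote}, and \citet{ddy} compare such an algorithm with the best approximation of a planar curve. Queries are known to help in learning intersections of halfspaces from exact labels \citep{baum,kwek}. Our difficulty is that $f$ is only close to a polyhedral function. The pieces we compete with need not be tangent to $f$, and a tangent of $f$ may be a nearly useless mixture of them.

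Our use of $\varepsilon$-nets for covering follows \citet{clarkson} and \citet{bg}. Algorithm~\ref{alg:merge} is a form of agglomerative Bregman clustering \citep{td}, and its logarithmic loss arises as in the stability theory of Jensen's equation \citep{lacz}. Algorithm~\ref{alg:climb} uses self-concordant barriers \citep{nn}.

\section{Efficiently Learning a Convex Function of Many Variables}\label{sec:prelim}
Throughout, $\epsilon,\delta\in(0,1/2)$, and $C,c$ are positive universal constants. The symbol $\Pi$ denotes a quantity bounded by $\big(2d\log\frac{e}{r\epsilon\delta}\big)^C$. Its value may change between occurrences.

For $f\in\F$, define the Legendre transform and the \emph{slack} by
\[
f^*(p):=\max_{x\in\Omega}\{\ip px-f(x)\},\qquad S(x,p):=f(x)+f^*(p)-\ip px\ge0\qquad(x\in\Omega,\ p\in B).
\]
Then $f^*$ is convex and $1$-Lipschitz on $B$, and $S$ is $2$-Lipschitz in each argument. Every $p$ has an $x$ with zero slack. Every $x$ has a $p$ with zero slack, because $f$ has a subgradient in $B$ at $x$.

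Lower bounds on $f$ and $f^*$ together give an observable bound on the error.
\begin{lemma}\label{lem:cert}
Let $L\le f$ on $\Omega$ and $L'\le f^*$ on $B$, and put $W(x,p):=\ip px-L(x)-L'(p)$. Then
\[
W(x,p)\le(f-L)(x)+(f^*-L')(p)\qquad\text{and}\qquad\|f-L\|_\infty\le\sup W.
\]
\end{lemma}
Both claims follow from the identity $W=(f-L)+(f^*-L')-S$, the second by choosing $p$ with $S(x,p)=0$. This suggests counting the pieces in both lower bounds.

\begin{definition}[Piece Numbers]
For a convex function $h$, let $N(h,\epsilon)$ be the least number of affine functions $\ell_i$ with $h-\epsilon\le\max_i\ell_i\le h$ on the domain of $h$. Set
\[
\Lambda(f,\epsilon):=N(f,\epsilon)+N(f^*,\epsilon).
\]
\end{definition}
Our results can be summarized as follows.
\begin{quote}
\emph{Learning $f$ \textbf{everywhere} costs $N(f,\epsilon)+N(f^*,\epsilon)$ accurate measurements, up to polynomial factors in the cost and in $\epsilon$. Learning $f$ \textbf{on average} depends only on $N(f,\epsilon)$, and takes polynomial time.}
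\end{quote}

\subsection{Examples}
\subsubsection{Piecewise Linear Functions}
If $\Omega$ is a polytope and $f$ has $k$ pieces whose cells have $v$ vertices in all, then $\Lambda(f,\epsilon)\le k+v$ for every $\epsilon$. When $d=1$, $\Lambda(f,\epsilon)$ is for every $f$ within a constant factor of the number of secants needed for accuracy $\epsilon$.

\subsubsection{Functions with Hidden Low-Dimensional Structure}
Let $\Omega$ be a simplex, and let $f$ depend only on the projection of $x$ to an unknown $q$-dimensional subspace. Covering the unit ball of that subspace at scale $\epsilon/2$ gives $N(f,\epsilon)\le(6/\epsilon)^q$. The maximum defining $f^*(p)$ is attained at a vertex of a fiber of the projection, hence on a $q$-dimensional face of $\Omega$. Covering these faces gives $N(f^*,\epsilon)\le(d+1)^{q+1}(6/\epsilon)^q$.

\subsubsection{Curved Functions}
On $\Omega=B$, the functions $0$ and $|x|$ are transforms of each other, and the bound on the measure of a spherical cap gives $N(|\cdot|,\epsilon)\ge e^{d/8}$. So either term of $\Lambda$ can be exponentially larger than the other. Section~\ref{sec:worst} shows that, for every $f\in\F$,
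\begin{equation}\label{eq:worst}
\Lambda(f,\epsilon)\le\overline\Lambda:=2(3/\sqrt\epsilon)^d.
\end{equation}

\section{Main Results}
We start with the upper bounds. Neither algorithm is told $\Lambda(f,\epsilon)$.

\begin{theorem}\label{thm:upper}
There are two active algorithms with inputs $\epsilon$ and $\delta$ such that, for every $f\in\F$, with probability at least $1-\delta$, each stops and returns $\widehat f\in\F$ satisfying, respectively,
\begin{align*}
\textup{(a)}\quad&T\le\Pi\Big(1+\frac{\sigma^2}{\epsilon^2}\Big)\Lambda(f,\epsilon)^2,&&\|\widehat f-f\|_\infty\le C\epsilon\log\Big(2d\log\frac e\epsilon\Big);\\
\textup{(b)}\quad&T\le\Pi\Big(1+\frac{\sigma^2}{\epsilon^2}\Big)\Lambda(f,\epsilon),&&\|\widehat f-f\|_\infty\le C\epsilon\,d^2\log\frac e{r\epsilon}.
\end{align*}
\end{theorem}

Call an algorithm \emph{$(\epsilon,\delta)$-correct} if, for every true function $g\in\F$, it returns $\widehat f$ with $\|\widehat f-g\|_\infty<\epsilon$ with probability at least $1-\delta$. The lower bound holds at each function separately, with no supremum over a neighborhood.

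\begin{theorem}\label{thm:lower}
Let the noise be independent $\mathcal N(0,\sigma^2)$ and let $\delta\le1/4$. Every $(\epsilon,\delta)$-correct algorithm satisfies, for every $f\in\F$,
\[
\E_f[T]\ge c\Big(1+\frac{\sigma^2}{\epsilon^2}\log\frac1\delta\Big)\frac{\Lambda(f,2\epsilon)}{d\log\Lambda(f,2\epsilon)}.
\]
\end{theorem}

Next suppose that error is measured under an unknown distribution $\nu$ on $\Omega$, from which the learner can draw unlabeled points. Let $e_k(f)$ be the infimum of $\|f-g\|_\infty$ over all maxima $g$ of $k$ affine functions. As usual, running times may depend polynomially on the bit length of the data.

\begin{theorem}[Polynomial Time]\label{thm:time}
Let $\nu$ be arbitrary. Each of the following is achieved by an active algorithm with probability at least $1-\delta$.
\begin{enumerate}
\item[\textup{(a)}] Let $f$ be any measurable function, convex or not, with $e_k(f)<\epsilon$. Given $k,\epsilon,\delta$ and $\alpha\in(0,1)$, the algorithm takes
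\[
\widetilde O\Big(\Big(1+\frac{\sigma^2}{\epsilon^2}\Big)\Big(\frac{kd}\alpha+k^2d\Big)\Big)
\]
samples and time polynomial in this number. It returns a maximum $\widehat f$ of $\widetilde O(k)$ affine functions with
\[
\nu\big\{|\widehat f-f|>C\epsilon\log\big(2d\log(ek)\big)\big\}\le\alpha.
\]
Here $\widetilde O$ hides powers of $\log(kd/\alpha\delta)$.
\item[\textup{(b)}] Let $\Omega$ be a polytope given by $m$ inequalities, and let $f\in\F$ satisfy $\|f\|_\infty\le3$. Given $n$ and $\delta$, the algorithm takes at most $n$ samples and time polynomial in $n,d,m$ and $\log(1/r\delta)$. It returns $\widehat f\in\F$ with
\[
\|\widehat f-f\|_{L_2(\nu)}^2\le\Big(2d\log\frac{emn}{r\delta}\Big)^C\min_{k\ge1}\Big\{e_k(f)^2+\frac{k(1+\sigma^2)}n\Big\}.
\]
\end{enumerate}
\end{theorem}

\subsection{Comparison between Upper and Lower Bounds}
Suppose some $(\epsilon/2,1/4)$-correct algorithm takes $n$ samples in expectation on $f$ under Gaussian noise. By Theorem~\ref{thm:lower} and \eqref{eq:worst}, $(1+\sigma^2/\epsilon^2)\Lambda(f,\epsilon)\le\Pi n$. The two algorithms of Theorem~\ref{thm:upper} therefore take at most $\Pi n^2$ and $\Pi n$ samples on $f$.

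We can also compare errors at equal sample size. For a suitable $\Pi$, if $\Pi\epsilon<\min\{\sigma,1/2\}$, the second algorithm run with input $\Pi\epsilon$ takes at most $n$ samples. Its error then exceeds the competitor's guarantee only by a factor polynomial in $d$ and in logarithms. Three limitations remain.
\begin{enumerate}
\item The bounds match only after $\epsilon$ is rescaled. We do not know whether the accuracy of (a) can be combined with the sample size of (b).
\item The polynomial factors have not been optimized.
\item Theorem~\ref{thm:upper} makes no claim about running time, because maximizing $W$ is a non-convex problem.
\end{enumerate}

\subsection{Complexity for Passive Designs}
Uniform sampling can be exponentially worse in $L_\infty$. On the simplex with vertices $0,e_1,\dots,e_d$, the function $f=0$ has $\Lambda\le d+2$. Yet the alternative $(x_1-1+2\epsilon)_+$ differs from it on only a fraction $(2\epsilon)^d$ of the volume. For average error the obstacle is computational.

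\begin{proposition}\label{prop:passive}
Suppose a polynomial-time learner that sees only i.i.d.\ pairs $(x,f(x))$ with $x\sim\nu$ achieves either error bound of Theorem~\ref{thm:time}. Then DNF formulas are PAC learnable in polynomial time.
\end{proposition}
\citet{ds} show that this conclusion contradicts their assumption on the hardness of refuting random $K$-SAT formulas.

\section{Merging and Climbing}
\subsection{Merging and Climbing without Noise}
Our two subroutines need only answers with bounded error, which Section~\ref{sec:noise} obtains from noisy samples. The first uses values at midpoints. For a finite multiset $Z$ with centroid $\bar x_Z$, write $J_g(Z):=\avg_Zg-g(\bar x_Z)$ for the gap in Jensen's inequality.

\begin{algo}[Merge]\label{alg:merge}
The inputs are an integer $k$, a power of two $s\ge2$, a distribution $\pi$, and approximate function values $\widetilde g$. Draw $10ks$ independent points from $\pi$, and regard each as a cluster. Repeat the following pass $\log_2s$ times.
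\begin{enumerate}
\item Start with an empty waiting list, and take the clusters $Z$ one at a time.
\item If some waiting $Z'$ satisfies
$\frac12\big(\widetilde g(\bar x_Z)+\widetilde g(\bar x_{Z'})\big)-\widetilde g\big(\frac12(\bar x_Z+\bar x_{Z'})\big)\le4\epsilon$,
remove one such $Z'$ from the list and send $Z\cup Z'$ to the next pass. Otherwise add $Z$ to the list. Abort if the list has more than $k$ members.
\item At the end of the pass, discard the waiting clusters.
\end{enumerate}
Return the resulting clusters of size $s$.
\end{algo}
There are at most $20ks$ clusters over all passes, so Merge uses at most $40k^2s$ evaluations. It returns at most $10k$ clusters.

\begin{lemma}\label{lem:merge}
Let $g$ be a maximum of $k$ affine functions, and let every evaluation satisfy $|\widetilde g-g|\le2\epsilon$. Let $s\ge C_0d\log(ek)$ for a large universal $C_0$, and put $\tau:=120\epsilon\log_2s$. Fix a measurable function $u$ on the support of $\pi$. Then Merge does not abort, and with probability at least $0.9$ the following holds. If each returned cluster $Z$ is given an affine $\ell_Z$ such that
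\begin{equation}\label{eq:plane}
\ell_Z\le u\ \text{ on the support of }\pi,\qquad\avg_Z(u-\ell_Z)\le J_g(Z)+4\epsilon,
\end{equation}
then $\pi\{u-\max_Z\ell_Z\le\tau\}\ge3/4$.
\end{lemma}
\begin{proof}
If the same piece of $g$ is active at two centroids, then $g$ is affine between them and they pass the test. So the list never has more than $k$ members, and fewer than $ks$ points are discarded in all.

When $Z$ and $Z'$ pass the test, the true midpoint error of $g$ between their centroids is at most $8\epsilon$. Hence $J_g(Z\cup Z')\le\frac12(J_g(Z)+J_g(Z'))+8\epsilon$, and every returned cluster has $J_g(Z)\le8\epsilon\log_2s$. By \eqref{eq:plane} and Markov's inequality, $u-\ell_Z\le\tau$ on at least nine tenths of $Z$.

The set $\{u-\max_Z\ell_Z\le\tau\}$ thus contains at least a fraction $0.81$ of the sample. Under the map $x\mapsto(x,u(x))$, it is cut out by a union of at most $10k$ halfspaces in $\R^{d+1}$. Such unions have VC dimension at most $Ckd\log(ek)$ \citep{behw}. The sample has size $10ks$. For large $C_0$, the VC inequality therefore bounds all their empirical deviations by $0.06$, with probability at least $0.9$.
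\end{proof}

Merge compares each cluster with up to $k$ others, which is the source of the quadratic cost. The second subroutine avoids comparisons by moving to a point where all approximate tangents nearly agree.

Let $h$ be convex and $1$-Lipschitz with $|h|\le4$, on a convex body $X\subset B$ containing the ball of radius $r$ about $x_c$. A \emph{probe} of $h$ at $x$ returns a $1$-Lipschitz affine function $\ell_x\le h$ with $\ell_x(x)\ge h(x)-\epsilon$. Given a maximum $L$ of finitely many affine functions with $-4\le L\le h$, put
\[
Q:=\{(x,t):x\in X,\ L(x)\le t\le5\}.
\]
Let $b$ be a $\vartheta$-self-concordant barrier for $Q$, with $\vartheta\ge1$ (see Section~\ref{sec:barrier}). Choose
\[
M\ge2\vartheta\log\frac{301}{r\epsilon},\qquad\rho:=\frac1{400\sqrt{d+1}},\qquad A:=\frac{8M}{\rho^2}.
\]
For $z=(x,t)\in\inte Q$, a probe gives the measured depth $\widetilde\phi(z):=\ell_x(x)-t$. Define
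\[
G(z):=M\log\widetilde\phi(z)-b(z),
\]
with $G(z)=-\infty$ if $\widetilde\phi(z)\le0$.

\begin{algo}[Climb]\label{alg:climb}
The inputs are $L$ and a point $x_0$ with $h(x_0)-L(x_0)\ge A\epsilon$.
\begin{enumerate}
\item Start at $z=z_0:=(1-\frac\epsilon{15})(x_0,L(x_0))+\frac\epsilon{15}(x_c,\frac92)$, and probe there.
\item Choose a basis $u_1,\dots,u_{d+1}$ that is orthonormal for $\nabla^2b(z)$, and probe at the points $z\pm\rho u_j$. If one of them raises $G$ by at least $\rho^2$, move there, keep its probe, and repeat this step.
\item Return the probe $\ell$ kept at the final point, and replace $L$ by $\max\{L,\ell\}$.
\end{enumerate}
\end{algo}

The next lemma is proved in Section~\ref{sec:climb}.
\begin{lemma}\label{lem:climb}
Climb makes at most $\rho^{-2}M\log(e/\epsilon)$ moves. Let $\ell_1,\dots,\ell_k$ be any affine functions with $h-\epsilon\le\max_i\ell_i\le h$. Then for some $i$, the excess $\max_X(\ell_i-L)$ is at least $\epsilon$ before the call, and is reduced by at least half by the call.
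\end{lemma}
The excesses start at most $8$ and never increase. So, whichever points $x_0$ are supplied,
\begin{equation}\label{eq:calls}
\text{the total number of calls is at most }N(h,\epsilon)\log_2(16/\epsilon).
\end{equation}

\subsection{Merging and Climbing with Noise}\label{sec:noise}
Averaging $C(1+\sigma^2/\epsilon^2)\log(1/\delta)$ samples gives one value of $f$ within $\epsilon$, with probability at least $1-\delta$. For probes we need one result on noisy minimization.

\begin{fact}[\citealp{blnr}]\label{fact:min}
Given noisy evaluations of a convex $2$-Lipschitz function on $\Omega$, one can find an $\epsilon$-minimizer with probability at least $1-\delta$, using $\Pi(1+\sigma^2/\epsilon^2)$ samples, arithmetic operations and membership tests for $\Omega$.
\end{fact}
Their result is stated in expectation for a well-rounded domain. The form above follows by first rounding $\Omega$, which needs no samples, and keeping the best of $C\log(1/\delta)$ runs.

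\begin{lemma}\label{lem:probe}
For $f\in\F$, a probe of $f$ or of $f^*$ at any point can be computed with probability at least $1-\delta$, at the cost stated in Fact~\ref{fact:min}.
\end{lemma}
\begin{proof}
To probe $f^*$ at $p$, find an $\epsilon/2$-minimizer $x$ of $f-\ip p\cdot$ and a number $v\in[f(x),f(x)+\epsilon/2]$. Return $q\mapsto\ip qx-v$.

To probe $f$ at $x$, find $v\in[f(x)-\epsilon/4,f(x)]$ and run the ellipsoid method over slopes $p\in B$. At a center $p\in B$, probe $f^*$ with accuracy $\epsilon/4$, obtaining $\ell$. If $\ip px-\ell(p)\ge v-\epsilon/2$, return $y\mapsto\ip py-\ell(p)-\epsilon/4$. This function lies below $\ip p\cdot-f^*(p)\le f$, and its value at $x$ is at least $f(x)-\epsilon$.

Otherwise cut with the halfspace $\{q:\ip qx-\ell(q)\ge v-\epsilon/2\}$, which excludes $p$. Since $\ip qx-\ell(q)\ge f(x)-S(x,q)$, every cut retains all $q\in B$ within $\epsilon/4$ of a fixed $p_0$ with $S(x,p_0)=0$. These points contain a ball of radius $\epsilon/8$. So the method stops within $Cd^2\log(8/\epsilon)$ steps, and we divide the failure probability among them.
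\end{proof}

\subsection{Proof of the Upper Bounds, Theorem~\ref{thm:upper}}
Estimate one value of $f$ within $1$, with failure probability $\delta/4$, and subtract it. We may then assume $|f|\le3$ and $|f^*|\le4$. Give the $i$th probe failure probability $\delta/(8i^2)$, and suppose all probes succeed. Both algorithms make at most $\Pi\overline\Lambda^2$ probes, so each probe costs $\Pi(1+\sigma^2/\epsilon^2)$ samples. Both start from $L\equiv-4$ on $\Omega$ and $L'\equiv-4$ on $B$, raise these by taking maxima with probes, and return $L$. It remains to count probes and to bound $\sup W$.

\paragraph{Part (a).}
Let $s$ be the least power of two with $s\ge C_0d\log(2e\overline\Lambda)$, and let $\tau$ be as in Lemma~\ref{lem:merge}. Fix $\epsilon$-nets of $\Omega$ and $B$, each with at most $(3/\epsilon)^d$ points. Call a pair $(x,p)$ of net points \emph{open} if $W(x,p)>2\tau$, and stop when no pair is open. Since $W$ is $2$-Lipschitz in each argument, Lemma~\ref{lem:cert} then bounds the error by $2\tau+4\epsilon$, as required.

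For $k=1,2,4,\dots$, perform $R:=C(d\log(e/\epsilon)+\log(1/\delta))$ rounds. In each round, take the two marginals of the uniform distribution on the open pairs. Run Merge for $f$ on the first marginal and for $f^*$ on the second, using the values of probes as $\widetilde g$. Probe at the centroid of each returned cluster, and add the result to $L$ or $L'$. An aborted run adds nothing.

Consider the first $k\ge\Lambda(f,\epsilon)$, so that $k<2\Lambda(f,\epsilon)$. For $h\in\{f,f^*\}$ there is a maximum $g$ of $k$ affine functions with $h-\epsilon\le g\le h$. Probe values are within $\epsilon$ of $g$. The probe $\ell_Z$ at $\bar x_Z$ satisfies $\avg_Z(h-\ell_Z)\le J_g(Z)+2\epsilon$, so Lemma~\ref{lem:merge} applies with $u=h$.

In each round, with conditional probability at least $0.8$, at least half of the open pairs therefore acquire both $(f-L)(x)\le\tau$ and $(f^*-L')(p)\le\tau$. These pairs close by Lemma~\ref{lem:cert}. A Chernoff bound shows that $R$ rounds close all pairs with probability at least $1-\delta/4$. The total number of probes is at most $CRs\Lambda(f,\epsilon)^2$.

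\paragraph{Part (b).}
Use the universal barrier, for which $\vartheta\le Cd$ \citep[Section~2.5]{nn}. Then we may take $A\le Cd^2\log(e/r\epsilon)$. While some pair has $W(x,p)>3A\epsilon$, probe $f$ at $x$ and $f^*$ at $p$. By Lemma~\ref{lem:cert}, one of the two probed values exceeds the current lower bound by at least $\frac32A\epsilon-\epsilon\ge A\epsilon$. Call Climb for that function at that point.

By \eqref{eq:calls}, there are at most $\Lambda(f,\epsilon)\log_2(16/\epsilon)$ calls, each using $\Pi$ probes. At the end, Lemma~\ref{lem:cert} bounds the error by $3A\epsilon$. \qed

\subsection{Proof of Theorem~\ref{thm:time}}
\paragraph{Part (a).}
Fix a maximum $g$ of $k$ affine functions with $\|f-g\|_\infty\le\epsilon$. Repeat each measurement often enough that, with probability at least $1-\delta/3$, all estimates $\widetilde f$ are within $\epsilon$ of $f$, and hence within $2\epsilon$ of $g$. Draw a pool of $n_0$ points from $\nu$. On the pool, set $u:=\widetilde f+2\epsilon$, so that
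\[
g\le u\le g+4\epsilon\qquad\text{and}\qquad f\le u\le f+3\epsilon.
\]
Let $s$ be the least power of two with $s\ge C_0d\log(ek)$, and let $\tau$ be as in Lemma~\ref{lem:merge}. Call a pool point \emph{covered} once we have found a plane that is at least $u-\tau$ there.

In each round, run Merge on the uniform distribution over the uncovered points. For each returned $Z$, solve a linear program to maximize $\ell_Z(\bar x_Z)$ over affine functions with $\ell_Z\le u$ on the whole pool. The piece of $g$ active at $\bar x_Z$ is feasible, so \eqref{eq:plane} holds. By Lemma~\ref{lem:merge}, $R=C\log(n_0/\delta)$ rounds cover the pool with probability at least $1-\delta/3$.

Let $\widehat f$ be the maximum of the planes found, of which there are at most $10kR$. Then $|\widehat f-f|\le\tau$ on the pool. Under $x\mapsto(x,f(x))$, the set $\{|\widehat f-f|>\tau\}$ is a fixed Boolean combination of $20kR$ halfspaces. These sets have VC dimension $\widetilde O(kd)$. By the $\varepsilon$-net theorem \citep{behw}, a pool of size $n_0=\widetilde O(kd/\alpha)$ meets all of them that have mass above $\alpha$, with probability at least $1-\delta/3$. The number of estimates used is at most $n_0+40Rk^2s$.

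\paragraph{Part (b).}
Here $\Pi$ denotes a factor of the form in the statement. Let $\epsilon$ range over the $K:=\lceil\log_2n\rceil+1$ scales $1,\frac12,\frac14,\dots$; the lemmas above hold for all $\epsilon\le1$. The set $Q$ is a polytope with at most $m+n+2$ inequalities. \citet{ls} give a barrier for it with $\vartheta\le Cd\log^C(m+n)$ that can be evaluated to any precision in polynomial time. Errors of $\rho^2/10$ in $b$, and of a constant factor in its Hessian, change only the constants in Section~\ref{sec:climb}. We may thus use one value $A\le\Pi$ at all scales.

At each scale, start from $L\equiv-4$ and perform $T_\epsilon:=\lfloor n\epsilon^2/(\Pi(1+\sigma^2))\rfloor$ rounds. In a round, draw $x\sim\nu$, probe $f$ at $x$, and call Climb if $\ell_x(x)-L(x)\ge A\epsilon$. Give each probe failure probability $\delta/2n$. For large enough $\Pi$, the total number of samples is at most $n$. Return the maximum $\widehat f$ of the $K$ lower bounds. Every step takes polynomial time.

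Fix a scale. Let $q_t:=\nu\{f-L\ge(A+1)\epsilon\}$ at the start of round $t$, and let $I_t$ indicate that the point drawn lies in this set. Since $\E[e^{-I_t}\mid\text{past}]\le e^{-q_t/2}$, Markov's inequality gives
\[
\sum_tq_t\le2\sum_tI_t+2\log(2K/\delta)
\]
at all scales, with probability at least $1-\delta/2$.

If $\epsilon>2e_k(f)$, then $N(f,\epsilon)\le k$. Every round with $I_t=1$ calls Climb, so \eqref{eq:calls} gives $\sum_tI_t\le k\log_2(16/\epsilon)$. As $q_t$ is non-increasing,
\[
\nu\{f-\widehat f\ge(A+1)\epsilon\}\le\frac{\Pi k(1+\sigma^2)}{n\epsilon^2}.
\]
This also holds, trivially, when $T_\epsilon=0$.

We have $0\le f-\widehat f\le7$, so there is nothing to prove for a $k$ with $2e_k(f)\ge1$. Otherwise the smallest scale $\epsilon_*>2e_k(f)$ is at most $\max\{4e_k(f),1/n\}$. Summing over the scales from $\epsilon_*$ to $1$ gives
\[
\|f-\widehat f\|_{L_2(\nu)}^2\le(A+1)^2\Big(\epsilon_*^2+\frac{4K\Pi k(1+\sigma^2)}n\Big),
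\]
which proves the claim. \qed

\section{Proof of Lower Bounds}
\subsection{Proof of Theorem~\ref{thm:lower}}
Assume $\E_f[T]<\infty$, and let $\mu(U)$ be the expected number of samples taken in $U\subset\Omega$ under $f$. Suppose that $g\in\F$ equals $f$ outside $U$ and that $\|g-f\|_\infty=2\epsilon$. The event $\{\|\widehat f-f\|_\infty<\epsilon\}$ has probability at least $1-\delta$ under $f$, and at most $\delta$ under $g$.

The two laws agree until $U$ is sampled, so $\mu(U)\ge1-2\delta\ge1/2$. If $\sigma>0$, the chain rule and data processing for relative entropy \citep[as in][Lemma~1]{kcg} also give
\[
\mu(U)\,\frac{(2\epsilon)^2}{2\sigma^2}\ge(1-2\delta)\log\frac{1-\delta}\delta.
\]
Hence $\mu(U)\ge\kappa:=c(1+\sigma^2\epsilon^{-2}\log(1/\delta))$. We apply this to two families of alternatives.

\paragraph{Raising a plane.}
For $p\in B$, let
\[
g_p:=\max\{f,\ \ip p\cdot-f^*(p)+2\epsilon\}=f+(2\epsilon-S(\cdot,p))_+.
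\]
This function lies in $\F$, is at distance $2\epsilon$ from $f$, and equals $f$ outside $U_p:=\{y:S(y,p)<2\epsilon\}$.

\paragraph{Lowering a point.}
For $x\in\Omega$, let
\[
g^x(y):=\max_{q\in B}\big\{\ip qy-f^*(q)-(2\epsilon-S(x,q))_+\big\}.
\]
Then $g^x\in\F$, $f-2\epsilon\le g^x\le f$, and $g^x(x)=f(x)-2\epsilon$. Let $p(y)$ be the element of least norm in $\{p\in B:S(y,p)=0\}$. Taking $q=p(y)$ shows that $g^x=f$ outside $U^x:=\{y:S(x,p(y))<2\epsilon\}$.

\medskip
Put $t:=\E_f[T]/\kappa$. Every $U_p$ and every $U^x$ has probability at least $1/t$ under the normalized measure $\mu$. The sets $U_p$ are preimages of halfspaces under $y\mapsto(y,f(y))$. The sets $U^x$ are preimages of halfspaces under $y\mapsto(p(y),f^*(p(y)))$. Both families therefore have VC dimension at most $d+2$. By the $\varepsilon$-net theorem \citep{behw}, some set $Y$ of at most $Cdt\log(2t)$ points meets all these sets.

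Because $Y$ meets every $U_p$, the affine functions $\ip\cdot y-f(y)$, $y\in Y$, approximate $f^*$ from below within $2\epsilon$. Because it meets every $U^x$, the affine functions $\ip{p(y)}\cdot-f^*(p(y))$ do the same for $f$. Thus $\Lambda(f,2\epsilon)\le Cdt\log(2t)$. Since $\Lambda\ge2$, this gives $t\ge c\Lambda(f,2\epsilon)/(d\log\Lambda(f,2\epsilon))$. \qed

\subsection{Proof of Proposition~\ref{prop:passive}}
Consider a DNF formula whose $j$th term has positive variables $P_j$ and negated variables $N_j$, for $j\le k$. The function
\[
g(x):=\max\Big\{0,\ \max_j\Big(1-\sum_{i\in P_j}(1-x_i)-\sum_{i\in N_j}x_i\Big)\Big\}
\]
equals the formula on $\{0,1\}^d$. The rescaled function $f(x):=g(\sqrt d\,x)/d$ is convex and $1$-Lipschitz on the cube $[0,d^{-1/2}]^d$, and $e_{k+1}(f)=0$. Labeled examples of the formula give exact values of $f$. Either error bound yields $|\widehat f-f|<1/2d$ outside a set of mass $\alpha$, in time polynomial in $d$, $k$ and $1/\alpha$. Thresholding $\widehat f$ at $1/2d$ then predicts the formula with error at most $\alpha$. \qed

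\section{Structural Results about Convex Functions}
\subsection{Self-Concordant Barriers}\label{sec:barrier}
Let $b$ be a $\vartheta$-self-concordant barrier for a convex body $Q$. For $z\in\inte Q$, write $\|u\|_z^2:=\ip u{\nabla^2b(z)u}$. We use only the following standard properties \citep[Sections~4.1 and~4.2]{nest}.
\begin{itemize}
\item[(B1)] If $\|u\|_z\le1/2$, then $z+u\in\inte Q$ and $b(z+u)\le b(z)+\ip{\nabla b(z)}u+\|u\|_z^2$.
\item[(B2)] If $z+u\in\inte Q$, then $\ip{\nabla b(z+u)-\nabla b(z)}u\ge\|u\|_z^2/(1+\|u\|_z)$.
\item[(B3)] $|\ip{\nabla b(z)}u|\le\sqrt\vartheta\|u\|_z$ for all $u$, and $\ip{\nabla b(z)}{w-z}\le\vartheta$ for all $w\in Q$.
\end{itemize}

\begin{lemma}\label{lem:barrier}
\textup{(i)} If $Q$ contains the Euclidean ball of radius $\varrho$ about $z$, then $b(z)-\inf b\le\vartheta\log(1+\operatorname{diam}(Q)/\varrho)$.

\textup{(ii)} If $w\in Q$ and $\|w-z\|_z\ge5\vartheta$, then $\ip{\nabla b(z)}{w-z}\le-\frac14\|w-z\|_z$.
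\end{lemma}
\begin{proof}
(i) Move at unit speed from any interior point straight to $z$. When the remaining distance is $t$, the line continues in $Q$ for at least $t+\varrho$. By (B3), the derivative of $b$ is then at most $\vartheta/(t+\varrho)$. Integrate.

(ii) Let $R:=\|w-z\|_z$ and $u:=(w-z)/R$. By (B2), and by (B3) at the point $z+u$,
\[
\ip{\nabla b(z)}u\le\ip{\nabla b(z+u)}u-\frac12\le\frac\vartheta{R-1}-\frac12\le-\frac14.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:climb}}\label{sec:climb}
Let $\phi(x,t):=h(x)-t$ be the true depth. It is $\sqrt2$-Lipschitz, and $\phi-\epsilon\le\widetilde\phi\le\phi\le8$ on $Q$. Note that $M\ge9\vartheta$.

\paragraph{The depth stays large.}
The body $Q$ has diameter below $10$ and contains the ball of radius $r/2$ about $(x_c,\frac92)$. So $\widetilde\phi(z_0)\ge(A-2)\epsilon\ge A\epsilon/2$, and $Q$ contains the ball of radius $r\epsilon/30$ about $z_0$. Lemma~\ref{lem:barrier}(i) gives $b(z_0)-\inf b\le M/2$. Hence $G$ can rise by at most $M\log(16/A\epsilon)+M/2\le M\log(e/\epsilon)$, which bounds the number of moves.

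Let $z=(x,t)$ be the final point, and put $D:=\widetilde\phi(z)$ and $\lambda:=D/M$. Since $G(z)\ge G(z_0)$,
\begin{equation}\label{eq:depth}
D\ge e^{-1/2}\widetilde\phi(z_0)\ge A\epsilon/4,\qquad\text{so that}\qquad2\epsilon\le\lambda\rho^2\quad\text{and}\quad\epsilon\le D/20.
\end{equation}

\paragraph{All approximate tangents at $z$ nearly agree.}
Let $u=\pm\rho u_j$ be one of the last steps tried, and put $y:=(\ip{\nabla b(z)}u+2\rho^2)/M$. The step was rejected, so (B1) gives $\widetilde\phi(z+u)\le De^y$. By (B3), $y^2\le9\rho^2\vartheta/M^2\le\rho^2/M\le1$. Using $e^y\le1+y+y^2$, we obtain
\begin{equation}\label{eq:touch}
\widetilde\phi(z+u)\le D+\lambda\ip{\nabla b(z)}u+3\lambda\rho^2.
\end{equation}
Let $a$ be any affine function with $a\le\phi$ on $Q$ and $a(z)\ge\phi(z)-\epsilon$. Then $a(z+u)\le\widetilde\phi(z+u)+\epsilon$ and $a(z)\ge D-\epsilon$. By \eqref{eq:depth} and \eqref{eq:touch}, $\ip{\nabla a-\lambda\nabla b(z)}u\le4\lambda\rho^2$. This holds for both signs and every $j$, so for all $v\in\R^{d+1}$,
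\begin{equation}\label{eq:pin}
|\ip{\nabla a-\lambda\nabla b(z)}v|\le4\lambda\rho\sqrt{d+1}\,\|v\|_z=\frac\lambda{100}\|v\|_z.
\end{equation}

\paragraph{One excess is halved.}
Choose $i$ with $\ell_i(x)\ge h(x)-\epsilon$, and let $\ell$ be the returned probe. Both $a(x',t'):=\ell_i(x')-t'$ and $a'(x',t'):=\ell(x')-t'$ satisfy \eqref{eq:pin}. Before the call, the excess of $\ell_i$ is $\max_Qa\ge a(z)\ge D/2\ge\epsilon$. After the call, it is the maximum of $a(w)$ over $w\in Q$ with $a'(w)\le0$.

Take such a $w$, and put $R:=\|w-z\|_z$. If $R\le10M$, then \eqref{eq:pin} gives
\[
a(w)\le a(w)-a'(w)\le\epsilon+\frac{2\lambda R}{100}\le\epsilon+\frac D5\le\frac D4.
\]
If $R>10M$, then \eqref{eq:pin} and Lemma~\ref{lem:barrier}(ii) give
\[
a(w)\le a(z)-\frac{\lambda R}4+\frac{\lambda R}{100}\le D+\epsilon-2.4D<0.
\]
So the excess falls from at least $D/2$ to at most $D/4$. \qed

\subsection{Proof of \eqref{eq:worst}}\label{sec:worst}
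This is a version of the covering argument of \citet{dudley}. If $S(x,p)=S(x',p')=0$, then
\[
S(x,p')+S(x',p)=\ip{x-x'}{p-p'}\le\tfrac14|(x+p)-(x'+p')|^2.
\]
Choose a maximal family of pairs $(x_i,p_i)$ with zero slack whose sums $x_i+p_i\in2B$ are $2\sqrt\epsilon$-separated. Comparing volumes, it has at most $(1+2/\sqrt\epsilon)^d\le(3/\sqrt\epsilon)^d$ members. By maximality, every $x$ has $S(x,p_i)\le\epsilon$ for some $i$, and every $p$ has $S(x_i,p)\le\epsilon$ for some $i$. The size of the family therefore bounds both $N(f,\epsilon)$ and $N(f^*,\epsilon)$. \qed

\end{document}
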